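\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\e{\varepsilon}
\def\w{\omega}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\Z{\mathbb Z}
\def\T{\mathbb T}
\def\E{\mathbf E}
\def\LL{\mathcal L}
\def\HH{\mathcal H}
\def\GG{\mathcal G}
\def\mes{\operatorname{mes}}

\title{On sampling theorem with any prescribed infinite set of samples:\\
small spectrum gaps in $\ell_p$, $1<p<2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $1<p<2$, and let a countable family of infinite subsets of $\Z^d$ be given. We construct a compact spectrum $S$ of almost full measure, depending on $p$ and on the family, such that every $\ell_p$ sequence with spectrum in $S$ is determined by its values on any one of these sets. These sequences are dense among the $\ell_2$ sequences with spectrum in $S$. The family may contain all infinite arithmetic progressions, and it may contain arbitrarily lacunary sets. For signals with a known $\ell_p$ bound, each value is recovered with an error that is almost linear in the $\ell_p$ norm of a small noise. The uniqueness statement is false for $p=1$ and $p=2$, and a linear error bound is impossible in general. The uniqueness result extends to band-limited functions in $L_p(\R^d)$ sampled on prescribed unbounded sets.
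\end{abstract}

\section{Introduction}
This paper studies how sparse a set of samples can be if it has to determine a signal that occupies almost the whole frequency band. The starting point is the work of Dokuchaev \cite{D}, who looked for a class of sequences that is everywhere dense in $\ell_2$ and whose members can be recovered from the decimated samples $x(mk)$.

Aliasing appears to rule out a class defined by small spectrum gaps. If a spectrum fills more than $1/m$ of the circle, then it carries a nonzero $\ell_2$ sequence that vanishes on $m\Z$. The class in \cite{D} is therefore defined by a different kind of degeneracy. It involves $2m-1$ auxiliary sequences that branch at a distinguished time, and it depends on $m$; see also \cite{D2,D3}. The extension to multidimensional lattices was left open in \cite{D}.

More is known for samples that are not equidistant. Landau \cite{La} found small perturbations of the integers that are uniqueness sets for spectra of arbitrarily large measure, although stable sampling below the Nyquist rate is impossible \cite{La2}. For the later theory, see \cite{OU} and the recent paper \cite{BFLT}. The results of Kozma and Olevskii \cite{KO} give uniqueness sets of integers for $\ell_2$ sequences with an almost full spectrum, in which the ratios of consecutive points tend to $1$ arbitrarily slowly. This is the limit in $\ell_2$. By Zygmund's theorems on lacunary series \cite[Ch.~V, \S6]{Zy}, a set such as $\{2^k\}$ is not a uniqueness set for any spectrum of positive measure.

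We show that aliasing and lacunarity both cease to be obstacles if the signals belong to $\ell_p$ for a fixed $p\in(1,2)$, however close to $2$. For \emph{every} infinite set $\Lambda\subset\Z^d$, there are ordinary spectrum gaps of arbitrarily small total measure such that
\begin{itemize}
\item[(i)] every $\ell_p$ sequence with these gaps is determined by its values on $\Lambda$;
\item[(ii)] these sequences approximate every $\ell_2$ sequence with the same gaps.
\end{itemize}
The same gaps can serve countably many sets $\Lambda$. Letting the gaps shrink, we obtain one shift invariant linear class that is dense in $\ell_p$ and in $\ell_2$ and is recoverable from every decimation (Theorem \ref{T1} and Corollary \ref{C1}). A missing value is estimated by a multiple of a plain sum of finitely many samples, and this estimate is robust (Theorem \ref{T2}). The range of $p$ and the robustness bound are sharp (Theorem \ref{T3}). Theorems \ref{T4} and \ref{T5} concern continuous time.

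The difficulty is to have (i) and (ii) together. Newman \cite{Ne} and Katznelson \cite{Ka} constructed spectra of almost full measure that carry no nonzero $\ell_p$ sequence at all; see also \cite{HK,LP}. For these spectra (i) is vacuous. In another direction, every unbounded sequence $\Lambda$ admits a function $g$ whose $\Lambda$-translates span $L_q(\R^d)$, $q>2$; see \cite{AO} for the integers and \cite{FOSZ} in general. By duality, an $L_p$ signal is determined by the samples on $\Lambda$ of the output of a suitable filter. This gives no uniqueness for the closure of the range of the filter, and so none for a class defined by its spectrum. Stable lattice sampling in $L_p$, for spectra that are fundamental domains, is studied in \cite{MMO}.

Let us outline the proof. Riesz products with $N$ factors and amplitudes of order $N^{-1/q}$, where $1/p+1/q=1$, reduce the problem to a Fock type space of entire functions. In that space, the samples on $\Lambda$ correspond to a single Taylor coefficient. We find a polynomial close to $1$ such that, for every function sharing its zeros, this coefficient nearly determines the value at the origin. A random thinning then turns approximate zeros into actual spectrum gaps.

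Several tools are borrowed. Averaging Riesz products against a signed measure, and using their concentration, is the technique of Lev and Olevskii \cite{LO1,LO2}, who trace it to Piatetski-Shapiro, Kaufman and Kahane. Zero sets in Fock spaces that leave only a finite dimensional space of functions appear in \cite{Zhu}. The infinite product of almost independent factors follows \cite{HK}, and replacing a density by a random sample from it is standard.

\subsubsection*{Some definitions}
Let $\T^d=(\R/2\pi\Z)^d$. The measure $\mes$ and all integrals on $\T^d$ are normalized so that $\mes\T^d=1$. For $k\in\Z^d$, let $|k|$ be the maximum norm and let $e_k(\w)=e^{ik\cdot\w}$. We write $\ell_r=\ell_r(\Z^d)$, with the norm $\|\cdot\|_r$. The Z-transform of $x\in\ell_2$ is $X=\sum_k x(k)e_{-k}\in L_2(\T^d)$, so that $x(k)=\int Xe_k$.

For $F=\sum_k\widehat F(k)e_k$, let $\|F\|_{A_r}=\|\widehat F\|_r$. We use the inequalities
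\[
\|FG\|_{A_r}\le\|F\|_{A_1}\|G\|_{A_r},\qquad \|F\|_{L_2}\le\|F\|_{A_r}\quad(1\le r\le2).
\]

A set $\Lambda$ is a \emph{uniqueness set} for a linear class of signals if only the zero signal of the class vanishes on $\Lambda$. A set $S$ is \emph{symmetric} if $S=-S$.

\section{The main results}
\subsection*{Spectrum gaps for $p$-summable sequences}
\begin{definition}
For a measurable set $S\subset\T^d$ and $r\in[1,2]$, let $V_r(S)$ be the set of all $x\in\ell_r$ such that $X=0$ a.e.\ outside $S$.
\end{definition}
This is a closed shift invariant subspace of $\ell_r$. If $S$ is symmetric, it contains the real and imaginary parts of its elements.

\begin{definition}
We say that $S$ is $p$-filled if $V_p(S)$ is dense in $V_2(S)$ in the norm of $\ell_2$.
\end{definition}
For such $S$, the signals of $V_p(S)$ do not fit into any spectrum of smaller measure.

Unless stated otherwise, we fix $d\ge1$, $p\in(1,2)$ and $q=p/(p-1)>2$.

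\begin{theorem}\label{T1}
Let $\LL$ be a nonempty, finite or countable family of infinite subsets of $\Z^d$. There exist compact symmetric sets $S_1\subset S_2\subset\dots\subset\T^d$ such that the following holds for $U=\bigcup_sV_p(S_s)$.
\begin{itemize}
\item[(i)] Each $S_s$ is $p$-filled and $\mes S_s\ge1-4^{-s}$. The class $U$ is dense in $\ell_p$, and hence in $\ell_2$.
\item[(ii)] Every $\Lambda\in\LL$ is a uniqueness set for $U$. More precisely, for any $\Lambda\in\LL$ and $n\in\Z^d$, there are finite sets $T_j\subset\Lambda$ and numbers $c_j>0$ such that
\[
x(n)=\lim_{j\to\infty}c_j\sum_{k\in T_j}x(k)\qquad\text{for all }x\in U.
\]
The convergence is uniform on the unit ball of each $V_p(S_s)$.
\end{itemize}
\end{theorem}

A finite set cannot be a uniqueness set for an infinite dimensional space. Hence $\Lambda$ is a uniqueness set for $V_p(S)$ with some $p$-filled $S$ of almost full measure if and only if $\Lambda$ is infinite.

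\begin{theorem}\label{T2}
Let $L:[1,\infty)\to[1,\infty)$ be nondecreasing and unbounded. The objects in Theorem \ref{T1} can be chosen with the following additional property. For any $s$, $\Lambda\in\LL$ and $n\in\Z^d$, there is $\delta_0>0$ such that every $\delta\in(0,\delta_0]$ admits an index $j$ with
\[
\Big|x(n)-c_j\sum_{k\in T_j}\big(x(k)+\xi(k)\big)\Big|\le\delta L(1/\delta)
\]
for all $x\in V_p(S_s)$ with $\|x\|_p\le1$ and all noise sequences $\xi$ with $\|\xi\|_p\le\delta$.
\end{theorem}

For decimated samples, shift invariance gives control of the whole sequence, and not only of a finite part of it.

\begin{corollary}\label{C1}
Let $d=1$, and let $\LL$ consist of all progressions $\{a+mk:k\ge0\}$ with $a,m\in\Z$, $m\ne0$. Then every $x\in U$ is determined by its values on any one of them. Moreover, for any $s,m\ge1$ and $\e>0$, there is $\delta>0$ such that
\[
x\in V_p(S_s),\quad\|x\|_p\le1,\quad\sup_{k\in\Z}|x(mk)|\le\delta\qquad\Longrightarrow\qquad\|x\|_2\le\e.
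\]
\end{corollary}

\begin{theorem}\label{T3}
Let $d=1$.
\begin{itemize}
\item[(i)] Let $1\le p\le2$ and $1/r=\max(2/p-1,\,1/2)$. If $S$ is $p$-filled and $\mes S>1/m$, then $m\Z$ is not a uniqueness set for $V_r(S)$.
\item[(ii)] Let $1<p<2$, $\Lambda=\{2,4,8,\dots\}$ and $V_p(S)\ne\{0\}$. Then there is no constant $C$ such that $|x(0)|\le C\|x|_\Lambda\|_p$ for all $x\in V_p(S)$.
\end{itemize}
\end{theorem}

By (i), Theorem \ref{T1} is false for $p=1$ and for $p=2$. Also, the sets $S_s$ in Corollary \ref{C1} cannot be the same for all $p\in(1,2)$, since $r<2$ when $p<4/3$. By (ii), Theorem \ref{T2} is false for bounded $L$: take $\xi=-x$ on $\Lambda$ and $\xi=0$ elsewhere, and use homogeneity.

\section{Applications to sparse sampling in continuous time}
Let $\widehat f(\w)=\int_{\R^d}e^{-i\w\cdot t}f(t)\,dt$, and let $|E|$ be the Lebesgue measure of $E\subset\R^d$. For compact $E$ and $r\in[1,2]$, let $PW_r(E)$ be the space of continuous $f\in L_r(\R^d)$ with $\widehat f=0$ a.e.\ outside $E$. It is contained in $PW_2(E)$.

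\begin{theorem}\label{T4}
Let $1<p<2$, $\Omega>0$ and $Q=[-\Omega,\Omega]^d$. Let $\LL$ be a nonempty, finite or countable family of unbounded subsets of $\R^d$. There are compact symmetric sets $E_1\subset E_2\subset\dots\subset Q$ with $|Q\setminus E_s|\to0$ such that
\begin{itemize}
\item[(i)] $PW_p(E_s)$ is dense in $PW_2(E_s)$ for each $s$, and $\bigcup_sPW_p(E_s)$ is dense in $PW_p(Q)$;
\item[(ii)] every $\Lambda\in\LL$ is a uniqueness set for $\bigcup_sPW_p(E_s)$.
\end{itemize}
\end{theorem}

For example, one spectrum that almost fills $[-\Omega,\Omega]$ allows recovery from $\{f(\Delta k)\}_{k\le0}$ for every rational $\Delta>0$, however large. The countability assumption cannot be dropped, because almost every sampling step still obeys the Nyquist bound.

\begin{theorem}\label{T5}
Let $1<p<2$. Let $E\subset\R$ be compact with $|E|>0$, and let $PW_p(E)$ be dense in $PW_2(E)$. Then, for almost every $\Delta>2\pi/|E|$, some nonzero $f\in PW_p(E)$ vanishes on $\Delta\Z$.
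\end{theorem}

\begin{remark}{\rm
Band-limited functions are dense in $L_p(\R^d)$. Hence an arbitrarily small change in $L_p$ moves any function into one of the classes of Theorem \ref{T4} with a large enough $\Omega$. The sampling sets do not have to be refined as $\Omega$ grows.}
\end{remark}

\section{Proofs}
We first prove four lemmas. Let $\HH$ be the space of power series $\Psi(z,w)=\sum_{a,b\ge0}\psi_{ab}z^aw^b$ with finite norm
\[
\|\Psi\|_\HH=\Big(\sum_{a,b}|\psi_{ab}|^p(a!\,b!)^{p-1}\Big)^{1/p}.
\]
This is a weighted $\ell_p$ space, so it is reflexive. The functional $\Psi\mapsto\sum\psi_{ab}m_{ab}$ has the norm
\begin{equation}\label{dual}
\Big(\sum_{a,b}\frac{|m_{ab}|^q}{a!\,b!}\Big)^{1/q}.
\end{equation}
In particular, every $\Psi\in\HH$ is entire on $\C^2$, and
\begin{equation}\label{growth}
|\Psi(z,w)|\le\|\Psi\|_\HH\exp\big((|z|^q+|w|^q)/q\big).
\end{equation}

\begin{lemma}\label{L1}
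For any $\e,\eta\in(0,1)$, there are a polynomial $\Phi(z,w)=\sum\varphi_{ab}z^aw^b$ with real coefficients $\varphi_{ab}=\varphi_{ba}$, and a finitely supported complex measure $\rho$ on $\C$, such that $\|\Phi-1\|_\HH\le8\e$, $\Phi(\sigma,\bar\sigma)=0$ on the support of $\rho$, and
\begin{equation}\label{quad}
\Big|\int\Psi(\sigma,\bar\sigma)\,d\rho(\sigma)-\psi_{00}+\e^{-1}\psi_{10}\Big|\le\eta\|\Psi\|_\HH\qquad\text{for all }\Psi\in\HH.
\end{equation}
\end{lemma}

{\em Proof of Lemma \ref{L1}}. For a large odd integer $D$, let
\[
g(z)=1+\e z+\e\,\frac{z^D}{(D!)^{1/q}}.
\]
We have $Dg(z)-zg'(z)=D+(D-1)\e z$, so a multiple root of $g$ would be real. Since $g'>0$ on $\R$, the roots $z_1,\dots,z_D$ are simple. They are nonzero, and conjugation permutes them.

Recall that $D!\le e\sqrt D\,(D/e)^D$. For large $D$, the last term of $g$ therefore dominates on the circle $|z|=D^{1/q}$, and
\begin{equation}\label{low}
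|g(z)|\ge\tfrac12\,\e\,e^{D/q}(e\sqrt D)^{-1/q},\qquad|z|=D^{1/q}.
\end{equation}
Fix $D$ such that (\ref{low}) holds and $4\e^{-2}D^{-1/(2q)}<\eta$. For $\gamma\in(0,1)$, put
\[
\Phi(z,w)=\prod_{i=1}^D\Big[\Big(1-\frac z{z_i}\Big)\Big(1-\frac w{\bar z_i}\Big)-\frac{\gamma^2zw}{|z_i|^2}\Big].
\]
Conjugating the coefficients, or exchanging $z$ and $w$, only permutes the factors. Hence the coefficients are real and symmetric. As $\gamma\to0$, the polynomial $\Phi$ tends to $g(z)g(w)$, and
\[
\|g(z)g(w)-1\|_\HH^p=(1+2\e^p)^2-1<(8\e)^p.
\]
Fix $\gamma$ so small that $\|\Phi-1\|_\HH\le8\e$. The function $\Phi(\sigma,\bar\sigma)$ vanishes on the union $\Sigma$ of the circles $|\sigma-z_i|=\gamma|\sigma|$.

Let $\HH_0$ be the space of all $\Psi\in\HH$ with $\Psi(\sigma,\bar\sigma)=0$ on $\Sigma$. For $\Psi\in\HH_0$, the function
\[
v\mapsto\Psi\Big(\frac{z_i}{1-\gamma v},\ \frac{\bar z_iv}{v-\gamma}\Big)
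\]
is holomorphic in the connected set $\C\setminus\{\gamma,1/\gamma\}$. For $|v|=1$, the two arguments are conjugate and the first one lies in $\Sigma$. Thus this function vanishes identically. Taking $v=0$, we obtain $\Psi(z_i,0)=0$ for all $i$.

It follows that $u(z)=\Psi(z,0)/g(z)$ is entire. By (\ref{growth}), (\ref{low}) and the Cauchy estimate on $|z|=D^{1/q}$,
\[
|u'(0)|\le2\e^{-1}(e\sqrt D)^{1/q}D^{-1/q}\|\Psi\|_\HH\le4\e^{-1}D^{-1/(2q)}\|\Psi\|_\HH.
\]
Further, $\psi_{00}=u(0)$ and $\psi_{10}=u'(0)+\e u(0)$. Hence the functional $\Psi\mapsto\psi_{00}-\e^{-1}\psi_{10}$ equals $-u'(0)/\e$ on $\HH_0$, and its norm on $\HH_0$ is less than $\eta$.

By the Hahn--Banach theorem, the distance from this functional to the annihilator of $\HH_0$ is less than $\eta$. By reflexivity, the annihilator is the norm closure of the linear span of the evaluations $\Psi\mapsto\Psi(\sigma,\bar\sigma)$, $\sigma\in\Sigma$. This gives $\rho$. $\Box$

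\begin{lemma}\label{L2}
Let $\e,\eta,\Phi,\rho$ be as in Lemma \ref{L1}, and let $B>0$ be the total variation of $\rho$. For any $\kappa>0$, there is $N$ with the following property. Whenever $k_1,\dots,k_N\in\Z^d$ satisfy
\begin{equation}\label{lac}
k_1\ne0,\qquad|k_{i+1}|\ge4|k_i|,
\end{equation}
there are trigonometric polynomials $P,\nu_0,W$ on $\T^d$ such that $P$ is real and even, distinct frequencies of $P-1$ are at distance at least $|k_1|$, and
\begin{gather}
\|P-1\|_{A_p}\le8\e,\qquad\Big\|\nu_0-1+\e^{-1}N^{-1/q}\sum_{i=1}^Ne_{k_i}\Big\|_{A_q}\le\eta,\label{norms}\\
W>0,\qquad|\nu_0|\le W,\qquad\int W=B,\qquad\int P^2W\le\kappa^2B.\label{conc}
\end{gather}
\end{lemma}

{\em Proof of Lemma \ref{L2}}. We work first on $\T^N$, with unimodular coordinates $\zeta_1,\dots,\zeta_N$. Let $t=N^{-1/q}$ and
\[
R_\sigma=\prod_{i=1}^N(1+t\sigma\zeta_i+t\bar\sigma\bar\zeta_i),\qquad\nu_0=\int R_\sigma\,d\rho(\sigma),\qquad W=\int R_\sigma\,d|\rho|(\sigma).
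\]
For large $N$, the function $R_\sigma$ is a positive probability density for every $\sigma$ in the support of $\rho$. This gives the first three relations in (\ref{conc}).

We say that $\alpha\in\{0,\pm1\}^N$ has type $(a,b)$ if it has $a$ entries $1$ and $b$ entries $-1$. For $a+b\le N$, the number of such $\alpha$ is
\begin{equation}\label{count}
\frac{N!}{a!\,b!\,(N-a-b)!}\le\frac{N^{a+b}}{a!\,b!}.
\end{equation}
Let $(m_{ab})$ represent the functional on the left of (\ref{quad}). If $\alpha$ has type $(a,b)$, then the coefficient of $\zeta^\alpha$ in $\nu_0-1+\e^{-1}t\sum\zeta_i$ is $t^{a+b}m_{ab}$. By (\ref{dual}) and (\ref{count}), the $A_q$ norm of this polynomial is at most $\eta$.

Next, let
\[
Y_{ab}=a!\,b!\,N^{-(a+b)/p}\sum_{\alpha\text{ of type }(a,b)}\zeta^{-\alpha},\qquad P=\sum_{a,b}\varphi_{ab}Y_{ab}.
\]
The polynomials $Y_{ab}$ have disjoint sets of frequencies, $Y_{00}=1$, and $\|Y_{ab}\|_{A_p}^p\le(a!\,b!)^{p-1}$ by (\ref{count}). Hence $\|P-1\|_{A_p}\le\|\Phi-1\|_\HH\le8\e$. The Fourier coefficients of $P$ are real and even, so $P$ is real and even.

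Fix $\sigma$ in the support of $\rho$ and a type $(a,b)$, and put $v=a+b$. Under the density $R_\sigma$, the variables $\zeta_i$ are independent and $\E\bar\zeta_i=t\sigma$. Therefore
\[
\E Y_{ab}=\frac{N!}{(N-v)!\,N^v}\,\sigma^a\bar\sigma^b\to\sigma^a\bar\sigma^b\qquad\text{as }N\to\infty.
\]
Two monomials of $Y_{ab}$ with no common variable are independent. For $1\le l\le v$, there are $O(N^{2v-l})$ pairs of monomials with exactly $l$ common variables. In such a pair, $2v-2l$ variables occur only once, so the covariance is $O(t^{2v-2l})$. Thus the variance of $Y_{ab}$ is at most a constant times
\[
\sum_{l=1}^vN^{-2v/p}\,N^{2v-l}\,N^{-(2v-2l)/q}=\sum_{l=1}^vN^{-l(1-2/q)}.
\]
This tends to zero because $q>2$. It follows that $\int P^2R_\sigma\to|\Phi(\sigma,\bar\sigma)|^2=0$. Since $\rho$ has finite support, the last relation in (\ref{conc}) holds for a large $N$. We fix this $N$.

Finally, substitute $\zeta_i=e_{k_i}$. Let $0\ne\alpha\in\{-3,\dots,3\}^N$, and let $l$ be the last index with $\alpha_l\ne0$. By (\ref{lac}),
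\[
\Big|\sum_i\alpha_ik_i\Big|\ge|k_l|-3\sum_{i<l}|k_i|\ge|k_l|-\sum_{i<l}(|k_{i+1}|-|k_i|)=|k_1|.
\]
Hence distinct $\alpha\in\{0,\pm1\}^N$ give frequencies at distance at least $|k_1|$, and the substitution preserves the norms in (\ref{norms}). It also preserves the constant terms of $W$ and $P^2W$, which have degree at most $3$ in each variable. $\Box$

\medskip
So far, $P$ is only small on average where $\nu_0$ is concentrated. The next lemma makes the vanishing exact. It will be important that $B$ does not depend on $\kappa$.

\begin{lemma}\label{L3}
Let $P,\nu_0,W$ be trigonometric polynomials on $\T^d$ satisfying (\ref{conc}) with some $B,\kappa>0$, where $P$ is nonzero, real and even. For any $\eta>0$, there are $F,\nu\in C^\infty(\T^d)$ and an open symmetric set $J$ such that
\begin{equation}\label{zero}
F=0\ \text{on }J,\qquad F\ne0\ \text{a.e.\ outside }J,
\end{equation}
$\nu=0$ outside $J$, and
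\[
\|\nu-\nu_0\|_{A_q}\le\eta,\qquad\|F-P\|_{A_p}\le C_0\kappa B/\eta.
\]
Here $C_0$ depends only on $p$ and $d$.
\end{lemma}

{\em Proof of Lemma \ref{L3}}. Fix an even function $\beta\in C^\infty(\R^d)$ that is positive on $(-1,1)^d$, vanishes elsewhere, and has Lebesgue integral $(2\pi)^d$. The constants $C,C_1$ below depend only on $p$ and $d$. For large $M$, consider $\beta_M(\w)=M^d\beta(M\w)$ as a function on $\T^d$. Its Fourier coefficients are $b(k/M)$, where $b$ is a Schwartz function with $b(0)=1$. In particular, $\|\beta_M\|_{A_q}^q\le CM^d$.

Let $\w_1,\dots,\w_K$ be independent random points with the density $W/B$, and let
\[
\nu(\w)=\frac BK\sum_{i=1}^K\frac{\nu_0(\w_i)}{W(\w_i)}\,\beta_M(\w-\w_i).
\]
Then $\widehat\nu(k)$ is $b(k/M)$ times the average of $K$ independent variables that are bounded by $B$ and have the mean $\widehat\nu_0(k)$. By Hoeffding's inequality, the $q$th absolute central moment of this average is at most $CB^qK^{-q/2}$. Summing over $k$, we get
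\[
\E\|\nu-\nu_0*\beta_M\|_{A_q}^q\le\big(C_1BK^{-1/2}M^{d/q}\big)^q.
\]
Take $K=\lceil(4C_1B/\eta)^2M^{2d/q}\rceil$. By Markov's inequality and (\ref{conc}), each of the estimates
\begin{equation}\label{good}
\|\nu-\nu_0*\beta_M\|_{A_q}\le\eta/2,\qquad\frac1K\sum_{i=1}^KP(\w_i)^2\le4\kappa^2
\end{equation}
fails with probability at most $1/4$. Fix points for which both hold. For large $M$, we also have $\|\nu_0*\beta_M-\nu_0\|_{A_q}\le\eta/2$, and so $\|\nu-\nu_0\|_{A_q}\le\eta$.

For $l=1,2,3$, let $I_l$ be the union of the closed cubes with centres $\pm\w_i$ and half-side $l/M$. Put
\[
\chi=1_{I_2}*\beta_M,\qquad F=P(1-\chi),
\]
and let $J$ be the interior of the zero set of $F$. The function $\chi$ is even, equals $1$ on $I_1$, and vanishes outside $I_3$. Hence $J$ is symmetric and $\nu=0$ outside $J$.

The set $\{\chi<1\}$ is the sum of $\T^d\setminus I_2$ and the open cube $(-1/M,1/M)^d$. It is a finite union of boxes, so its boundary has measure zero. The zero set of $P$ also has measure zero. This proves (\ref{zero}).

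It remains to estimate $u=P\chi=P-F$. By H\"older's inequality and Parseval's identity,
\begin{align*}
\|u\|_{A_p}&\le\Big(\sum_k(1+|k|/M)^{-2pd/(2-p)}\Big)^{1/p-1/2}\Big(\sum_k(1+|k|/M)^{2d}|\widehat u(k)|^2\Big)^{1/2}\\
&\le CM^{d/p-d/2}\Big(\|u\|_{L_2}+M^{-d}\sum_{l=1}^d\|\partial_l^du\|_{L_2}\Big).
\end{align*}
The derivatives of $\chi$ of order $a\le d$ are bounded by $CM^a$. Hence, on the cubes of $I_3$ centred at $\pm\w_i$, both $|u|$ and $M^{-d}|\partial_l^du|$ are at most $C(|P(\w_i)|+C_P/M)$, where $C_P$ depends only on $P$. Each cube has measure at most $CM^{-d}$. By (\ref{good}),
\[
\|u\|_{A_p}\le CM^{d/p-d/2}(KM^{-d})^{1/2}(\kappa+C_P/M)=CK^{1/2}M^{-d/q}(\kappa+C_P/M).
\]
As $M\to\infty$, the right side tends to $4CC_1\kappa B/\eta$. A sufficiently large $M$ gives the result with $C_0=5CC_1$. $\Box$

\begin{lemma}\label{L4}
Let $\e\in(0,1/10)$ and $\eta\in(0,1)$, and let $\GG$ be a finite set of nonzero smooth functions on $\T^d$. There are $N$ and $R$ with the following property. For any $k_1,\dots,k_N$ satisfying (\ref{lac}) and $|k_1|\ge R$, there are a smooth function $F$ and an open symmetric set $J$ such that (\ref{zero}) holds and
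\begin{itemize}
\item[(i)] $\|G(F-1)\|_{A_p}\le10\e\|G\|_{A_p}$ for all $G\in\GG$;
\item[(ii)] for all $x\in V_p(\T^d\setminus J)$ and $n\in\Z^d$,
\[
\Big|x(n)-\e^{-1}N^{-1/q}\sum_{i=1}^Nx(n+k_i)\Big|\le\eta\|x\|_p.
\]
\end{itemize}
\end{lemma}

{\em Proof of Lemma \ref{L4}}. We apply Lemmas \ref{L1}--\ref{L3} with $\eta/2$ in place of $\eta$. Lemma \ref{L1} determines $B$. Choose $\kappa$ such that
\[
2C_0\kappa B\eta^{-1}\|G\|_{A_1}\le\e\|G\|_{A_p}\qquad\text{for all }G\in\GG,
\]
and take $N$ from Lemma \ref{L2}. Write $G=G'+G''$, where $G'$ is the part of the Fourier series with $|k|<R/2$. Choose $R$ such that $\|G''\|_{A_1}\le\e\|G\|_{A_p}$ for all $G\in\GG$.

Given the $k_i$, take $P,\nu_0,W$ from Lemma \ref{L2}. We have $P\ne0$ because $\|P-1\|_{A_p}<1$. Take $F,\nu,J$ from Lemma \ref{L3}.

The frequencies of $P-1$ are $R$-separated, so
\[
\|G'(P-1)\|_{A_p}=\|G'\|_{A_p}\|P-1\|_{A_p}\le8\e\|G\|_{A_p}.
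\]
By the choice of $R$ and $\kappa$, each of $G''(P-1)$ and $G(F-P)$ has $A_p$ norm at most $\e\|G\|_{A_p}$. This proves (i).

Let $c=\e^{-1}N^{-1/q}$ and $u=\nu-1+c\sum_ie_{k_i}$, so that $\|u\|_{A_q}\le\eta$. For $x$ as in (ii), we have $X\nu=0$ a.e. Therefore
\[
c\sum_ix(n+k_i)-x(n)=\int Xe_nu=\sum_k\widehat u(k)x(n+k),
\]
and (ii) follows from H\"older's inequality. $\Box$

\medskip
{\em Proof of Theorems \ref{T1} and \ref{T2}}. For Theorem \ref{T1} alone, take $L(t)=t$. Let $(\Lambda_j,n_j)$, $j\ge1$, be a sequence in which every pair from $\LL\times\Z^d$ occurs infinitely often. Let $j^+$ be the next index after $j$ with the same pair. Put $\e_j=2^{-j}/40$, and choose $\eta_j\in(0,1)$ decreasing to zero such that
\begin{equation}\label{eta}
L(1/\eta_j)\ge1+1/\e_{j^+}.
\end{equation}

We construct functions $F_j$ and sets $J_j,T_j$ by induction. Write $H_{s,j}=F_{s+1}\cdots F_j$ and $H_{s,s}=1$. We will maintain the bound
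\begin{equation}\label{ind}
\|H_{s,j}-1\|_{A_p}\le2^{-s-1}-2^{-j-1},\qquad0\le s\le j.
\end{equation}
At step $j$, apply Lemma \ref{L4} with $\e_j$, $\eta_j$ and $\GG=\{H_{s,j-1}:0\le s\le j-1\}$. This gives $N_j$ and $R_j$. Put $c_j=\e_j^{-1}N_j^{-1/q}$.

Since $\Lambda_j$ is infinite, we can now choose $k_1,\dots,k_{N_j}\in\Lambda_j-n_j$ that satisfy (\ref{lac}) and $|k_1|\ge R_j$. Let $T_j=\{n_j+k_i\}\subset\Lambda_j$, and let $F_j,J_j$ be given by the lemma. Then
\[
\|H_{s,j}-H_{s,j-1}\|_{A_p}\le10\e_j\|H_{s,j-1}\|_{A_p}\le2^{-j-1},\qquad s<j.
\]
This proves (\ref{ind}). It also shows that $H_{s,j}$ converges in $A_p$, as $j\to\infty$, to a function $H_s$ with $\|H_s-1\|_{A_p}\le2^{-s}$. Let $h_s\in\ell_p$ have the Z-transform $H_s$, and let
\[
S_s=\T^d\setminus\bigcup_{j>s}J_j.
\]
These sets are compact, symmetric and increasing.

The case $s=j-1$ above gives $\|F_j-1\|_{L_2}\le2^{-j-1}$. Hence $\sum_j|F_j-1|<\infty$ a.e. So $H_s=\prod_{j>s}F_j$ converges absolutely a.e., and at points of absolute convergence it vanishes only if one of its factors does. By (\ref{zero}),
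\begin{equation}\label{supp}
H_s=0\ \text{a.e.\ outside }S_s,\qquad H_s\ne0\ \text{a.e.\ on }S_s.
\end{equation}
In particular, $1-\mes S_s\le\|H_s-1\|_{L_2}^2\le4^{-s}$.

All shifts of $h_s$ belong to $V_p(S_s)$. If $y\in V_2(S_s)$ is orthogonal to all of them, then $Y\overline{H_s}=0$ a.e., and $y=0$ by (\ref{supp}). Thus $S_s$ is $p$-filled. If $x\in\ell_1$, then $h_s*x\in V_p(S_s)$ and $\|h_s*x-x\|_p\le2^{-s}\|x\|_1$. Hence $U$ is dense in $\ell_p$. This proves Theorem \ref{T1}(i).

Let $x\in V_p(S_s)$ and $j>s$. By Lemma \ref{L4}(ii) and H\"older's inequality,
\begin{equation}\label{est}
\Big|x(n_j)-c_j\sum_{k\in T_j}\big(x(k)+\xi(k)\big)\Big|\le\eta_j\|x\|_p+\e_j^{-1}\|\xi\|_p.
\end{equation}
Take $\xi=0$ and let $j$ run through the indices of a given pair $(\Lambda,n)$. This proves Theorem \ref{T1}(ii).

Finally, fix an index $j_0>s$ of this pair and put $\delta_0=\eta_{j_0}$. For $\delta\in(0,\delta_0]$, let $j$ be the largest index of the pair with $\eta_j\ge\delta$. Then $\eta_{j^+}<\delta$. By (\ref{est}) for the index $j^+$ and by (\ref{eta}), the error is at most
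\[
\delta(1+1/\e_{j^+})\le\delta L(1/\eta_j)\le\delta L(1/\delta).
\]
This proves Theorem \ref{T2}. $\Box$

\medskip
{\em Proof of Corollary \ref{C1}}. The first statement is a case of Theorem \ref{T1}. For the second, let $\eta>0$. Apply Theorem \ref{T1}(ii), with $\Lambda=\{mk:k\ge0\}$ and $n=0,\dots,m-1$, to all shifts of $x$ by multiples of $m$. We get $\|x\|_\infty\le\eta+C\delta$, where $C$ depends on $\eta,s,m$ but not on $x$ or $\delta$. Since $\|x\|_2^2\le\|x\|_\infty^{2-p}\|x\|_p^p$, it suffices to take first $\eta$ and then $\delta$ small. $\Box$

\medskip
{\em Proof of Theorem \ref{T3}}. (i) Since $\mes S>1/m$, there is $\theta=2\pi l/m$ with $0<l<m$ such that $S'=S\cap(S-\theta)$ has positive measure. If $r=2$, let $Y=1_{S'}$.

If $r<2$, take a sequence $x_a\in V_p(S)$ that is dense in $V_2(S)$. The sets $\{X_a\ne0\}$ cover $S$ up to a null set. Hence $Y(\w)=X_a(\w)X_b(\w+\theta)$ is nonzero for some $a,b$. It vanishes outside $S'$, and $\|Y\|_{A_r}<\infty$ by Young's inequality.

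In both cases, we multiply $Y$ by a smooth cutoff so that it remains nonzero and is supported in an arc shorter than $2\pi/m$. Then $X(\w)=Y(\w)-Y(\w-\theta)$ is nonzero and vanishes outside $S$. It is the Z-transform of $x(k)=(1-e^{ik\theta})y(k)$, which belongs to $\ell_r$ and vanishes on $m\Z$.

(ii) Suppose that such a $C$ exists. By the Hahn--Banach theorem and shift invariance, there is $c\in\ell_q(\Lambda)$ with
\begin{equation}\label{conv}
x(n)=\sum_{\lambda\in\Lambda}c_\lambda x(n+\lambda),\qquad n\in\Z,\quad x\in V_p(S).
\end{equation}
Choose $x\in V_p(S)$ with $x(0)=1$. For $\mu\in\Lambda$ and $n=-\mu$, this gives
\[
|c_\mu|\le|x(-\mu)|+\|c\|_q\Big(\sum_{\lambda\in\Lambda,\ \lambda\ne\mu}|x(\lambda-\mu)|^p\Big)^{1/p}.
\]
The nonzero differences $\lambda-\mu$ are all distinct. Hence $c\in\ell_p(\Lambda)$, and $g=1-\sum c_\lambda e_\lambda$ belongs to $L_2$.

By (\ref{conv}), all Fourier coefficients of $Xg$ vanish. So $e_1g$ vanishes on a set of positive measure, and its frequencies lie in $\{1,3,5,9,\dots\}$. But a nonzero $L_2$ function with a Hadamard lacunary Fourier series cannot vanish on a set of positive measure \cite[Ch.~V, \S6]{Zy}. This is a contradiction. $\Box$

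\medskip
{\em Proof of Theorem \ref{T4}}. Let $\tau=\pi/(2\Omega)$. By compactness, for each $\Lambda\in\LL$ there are an infinite set $\Lambda'\subset\Z^d$ and points $\theta,\theta_k\in[0,1]^d$ such that
\[
\tau(k+\theta_k)\in\Lambda\quad(k\in\Lambda'),\qquad\theta_k\to\theta\quad\text{as }|k|\to\infty.
\]
Apply the construction of Theorem \ref{T1} to the sets $\Lambda'$, indexed by $\Lambda\in\LL$. There $N_j$ and $c_j$ are fixed before $T_j$ is chosen, and $T_j$ can be taken arbitrarily far from the origin. So we may require at each step that
\begin{equation}\label{round}
c_j\sum_{k\in T_j}|\theta_k-\theta|\le1/j.
\end{equation}
Let $E_s=\{\w\in Q:\tau\w\in S_s\}$. These sets are compact, symmetric and increasing, and $|Q\setminus E_s|\to0$.

Let $\widehat g$ be smooth and supported in the interior of $Q$. Such functions $g$ are dense in $PW_p(Q)$: dilate a given function slightly, and multiply it by a slowly varying Schwartz function with a small spectrum. The map $y\mapsto\sum_ky(k)g(\cdot-\tau k)$ is bounded from $\ell_r$ to $L_r(\R^d)$ for $r=1$ and $r=\infty$, and hence for all $r$.

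Let $g_s$ be the image of $h_s$ under this map. Then $\widehat g_s(\w)=\widehat g(\w)H_s(\tau\w)$. Thus $g_s\in PW_p(E_s)$, and $g_s\to g$ in $L_p$. If $f\in PW_2(E_s)$ is orthogonal to $g_s$ for all $g$, then $\widehat f(\w)\overline{H_s(\tau\w)}=0$ a.e.\ on $Q$, and $f=0$ by (\ref{supp}). This proves (i).

Let $f\in PW_p(E_s)$ vanish on $\Lambda$, and put $x(n)=f(\tau(n+\theta))$. By the Plancherel--P\'olya inequality, $x\in\ell_p$. On $[-\pi,\pi]^d$, we have $X(\w)=\tau^{-d}e^{i\theta\cdot\w}\widehat f(\w/\tau)$, so $x\in V_p(S_s)$. The gradient of $f$ is bounded, so $|x(k)|\le C_f|\theta_k-\theta|$ for $k\in\Lambda'$. By (\ref{round}) and Theorem \ref{T1}(ii), $x(n)=0$ for all $n$. Hence $f=0$. $\Box$

\medskip
{\em Proof of Theorem \ref{T5}}. Take a sequence $g_a\in PW_p(E)$ that is dense in $PW_2(E)$. Let
\[
y_{ab\theta}(t)=\int_\R\phi_t(v)e^{-i\theta v}\,dv,\qquad\phi_t(v)=g_a(t-v)g_b(v).
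\]
The Fourier transform of $y_{ab\theta}$ is $\widehat g_a(\w)\widehat g_b(\w+\theta)$.

The spectra of the functions $\phi_t$ lie in a fixed bounded interval. So $\|\phi_t\|_{L_2}\le C\|\phi_t\|_{L_p}$, by the Hausdorff--Young and H\"older inequalities. For any $T>0$, H\"older's inequality and Plancherel's identity in $\theta$ give
\[
\int_{-T}^T\|y_{ab\theta}\|_{L_p}^p\,d\theta\le C_T\int_\R\|\phi_t\|_{L_2}^p\,dt\le C_TC^p\|g_a\|_{L_p}^p\|g_b\|_{L_p}^p<\infty.
\]
Therefore, for almost every $\Delta>0$, we have $y_{ab\theta}\in L_p$ for all $a,b$ and all nonzero $\theta\in(2\pi/\Delta)\Z$.

If also $\Delta>2\pi/|E|$, then $|E\cap(E-\theta)|>0$ for one of these $\theta$. The sets $\{\widehat g_a\ne0\}$ cover $E$ up to a null set, so $y_{ab\theta}\ne0$ for some $a,b$. The function $f(t)=(1-e^{i\theta t})y_{ab\theta}(t)$ is nonzero, belongs to $PW_p(E)$, and vanishes on $\Delta\Z$. $\Box$

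\section{Discussion and future developments}
For $1<p<2$, the measure of the spectrum imposes no lower bound on the size of an infinite uniqueness set, even when the $\ell_p$ signals fill the spectrum. The goals set in \cite{D} can thus be met with ordinary spectrum gaps, in every dimension and for all decimation rates at once. The following points remain.
\begin{enumerate}
\item The spectra are irregular. In Corollary \ref{C1} they contain no arc, since an arc would produce aliasing for large $m$. We give no useful bound for $\delta_0$ or for the number of samples in $T_j$. We also do not claim a stable sampling inequality $\|x\|_p\le C\|x|_\Lambda\|_p$.
\item Let $p<r<2$. Can $m\Z$ be a uniqueness set for $V_r(S)$ when $S$ is $p$-filled and $\mes S>1/m$? Theorem \ref{T3}(i) excludes this for $1/r\le2/p-1$. The remaining range is not settled here.
\item Theorem \ref{T5} shows that some uncountable families of sampling sets cannot share one spectrum. It would be interesting to describe the families that can.
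\item One conflict with the literature should be pointed out. In Corollary \ref{C1}, we have $V_p(S_s)\cap V_p(S_1+\pi)=\{0\}$ for all $s$. Indeed, for $x$ in this intersection, the sequences $(1\pm(-1)^k)x(k)$ lie in $V_p(S_s)$ and vanish on a progression. This is incompatible, for $1<p<2$, with a statement on intersections of invariant subspaces that the introduction of the preprint \cite{MP} attributes to a preprint of Gournay. We have not examined the argument for that statement, and our proofs use neither preprint.
\end{enumerate}

\end{document}
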